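# The Critical Width for Recovery from Catastrophic Forgetting in Two-Layer Teacher and Student Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that begins a new task often loses an old one and later regains it. This behavior is known as *overshoot*, or the stability gap. If the tasks are compatible and old data are replayed, a linear network always recovers completely. We determine when the same is true of a network that learns its features. We study two-layer teacher and student networks with quadratic activation, trained by gradient flow on any number of tasks with partly overlapping input spaces. Let $M$ be the number of teacher units and $\rho$ the input space similarity. We prove that the student width that guarantees recovery is $M/\sqrt{\rho}$, up to absolute constant factors. Above this width, all forgetting is temporary, whatever the input dimension, the number and order of the tasks, and the replay rates. The guarantee extends to a class of non-Gaussian inputs. At a constant fraction of this width, two tasks can cause permanent forgetting despite unlimited replay. In contrast, joint training from small random weights needs only $M$ units. Learning the tasks in sequence therefore costs a factor of order $\rho^{-1/2}$ in width in the worst case.

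## 1. Introduction

A learner in a changing environment must acquire new skills and keep its old ones. Neural networks often fail to do so, and this failure is called *catastrophic forgetting* [1]. Some forgetting disappears when training continues, and some does not. A theory of continual learning should tell the two apart.

Asanuma et al. [2] solved a two-task model with a single-layer linear student, in which each task uses a subset of the input coordinates. They computed the final error on the old task, the *forgetting value*. They also found that the error can rise above this value before it settles, and named this *overshoot*. They asked how their findings change under overparametrization and non-Gaussian inputs, and noted that a single-layer model cannot address the first question.

Temporary forgetting has since been observed in deep networks as the stability gap [3], and a related collapse and recovery occurs in fine-tuning [4]. The stability gap appears even with *full replay*, in which all earlier data remain available [5]. Full replay is the ideal that buffers and regularizers try to approximate. If the tasks are compatible, it restores every old task in a linear student, because the loss is convex. In this study, we ask how wide a nonlinear student must be for the same to hold.

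Several groups have analyzed overparametrization in continual learning. Evron et al. [6] and Goldfarb et al. [7] treated linear models. Lee et al. [8] derived learning equations for two-layer networks whose tasks share one input distribution. Taheri et al. [9] bounded the forgetting of wide networks on XOR clusters. These studies do not identify a width at which recovery becomes guaranteed.

Our analysis also builds on the study of loss landscapes. Spurious minima of quadratic models can be excluded when the width grows with the dimension or sample size [10], when entries are observed at random [11], or when the loss is well conditioned on the whole matrix space [12]. Our setting has none of these properties, since most pairs of inputs may never occur together. For such observation patterns, Yalçın et al. [13] found spurious minima without overparametrization. The closest result is due to McRae and Boumal [14], who extended the work of Markdahl et al. [15]. They showed that two extra dimensions remove all spurious minima from orthogonal synchronization on any connected graph. Their variables are constrained to be orthonormal. Network weights are unconstrained, and we show that no width depending on $M$ alone is then sufficient.

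We find that the critical width $K_c$ obeys

$$
c\,\frac{M}{\sqrt\rho}\le K_c\le\left\lceil 150\,\frac{M}{\sqrt\rho}\right\rceil
$$

for an absolute constant $c>0$. Here $M$ is the teacher width and $\rho$ measures the overlap of the input spaces. The number of tasks does not enter. Joint training from small random weights succeeds on the same class of problems with $M$ units, so the additional width is needed only because the tasks arrive in sequence.

## 2. Model

### 2.1 Teacher-student framework

For an input $\xi\in\mathbb R^N$, the student outputs $\|J\xi\|^2$ and the teacher outputs $\|B\xi\|^2$, where $J\in\mathbb R^{K\times N}$ and $B\in\mathbb R^{M\times N}$. These are two-layer networks with $K$ and $M$ quadratic hidden units. Task $t\in\{1,\dots,T\}$ has an input distribution $P_t$ and generalization error

$$
\epsilon_t(J)=\tfrac12\,\mathbb E_{\xi\sim P_t}\big(\|J\xi\|^2-\|B\xi\|^2\big)^2 .
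$$

Initially $J=0$. When task $t$ arrives, we add independent $\mathcal N(0,\sigma^2)$ noise to the weights. We then follow the gradient flow

$$
\dot J=-\nabla L(J),\qquad L=\sum_{u\le t}p_{tu}\,\epsilon_u
$$

to its limit. The replay rates $p_{tu}>0$ are arbitrary. The flow is the small-learning-rate limit of on-line stochastic gradient descent with full replay. For $t=1$ the noise is the random initialization. For later tasks it prevents convergence to exact saddle points.

The *forgetting values* are the errors of the old tasks after the last task has been learned. *Joint training* is the same procedure with one task, a mixture of all the $P_t$.

Throughout, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_*$ is the nuclear norm.

### 2.2 Input space similarity

We divide the input coordinates into blocks $C_1,\dots,C_n$, which may be thought of as patches of pixels. Each task is a finite mixture of *components*, such as the digits in a dataset. The inputs of a component vanish outside a union of blocks. We write $S$ for both the component and this support. The *input space similarity* is

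$$
\rho=\min_S\ \min_{C_i\subset S}\frac{|C_i|}{|S|}.
$$

Two components that overlap thus share at least a fraction $\rho$ of their coordinates. The model of Ref. [2] has two supports of size $rN$ and three blocks. For $1/2<r\le2/3$, it has $\rho=(2r-1)/r$, the shared fraction of each support.

For a symmetric matrix $A$, put

$$
g(A)=2\|A\|^2+(\operatorname{tr}A)^2 ,
$$

and let $A_S$ be its restriction to $S\times S$. We assume that there are constants $c_S>0$ and $\kappa\ge1$ such that, for all symmetric $A$,

$$
c_S\,g(A_S)\le\mathbb E_S(\xi^TA\xi)^2\le\kappa c_S\,g(A_S).\tag{1}
$$

Isotropic Gaussian inputs on $S$, of any variance, have $\kappa=1$.

### 2.3 Weight space similarity

All tasks have the same teacher. This is the only case in which complete recovery is possible. Suppose that each component had its own $M$-unit teacher, of rank $M$ on every block, and that some $J$ fitted them all. The columns of $J$ in a support would span the same $M$-dimensional space as the columns in any one of its blocks. Hence $J$ would have rank $M$ on each connected family of supports, and would supply a common $M$-unit teacher.

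Let $B_i$ and $J_i$ be the columns in block $i$, and define $B_S$ and $J_S$ similarly. We assume

$$
\mu_iI_M\preceq B_iB_i^T\preceq\chi\mu_iI_M,\tag{2}
$$

where $\mu_i>0$ is proportional to $|C_i|$. For a teacher with independent Gaussian weights, $\chi\to1$ in the thermodynamic limit of large blocks. We call a problem *standard* if $\chi=1$ and its components are isotropic Gaussians.

## 3. Theory

We describe the student by the order parameters

$$
G=J^TJ,\qquad R=G-B^TB,
$$

with blocks $G_{ij}$ and $R_{ij}$. The loss is $L=Q(R)$ for a positive semidefinite quadratic form $Q$, whose bilinear form we write as $Q(\cdot,\cdot)$. By (1), there are $p_S>0$ such that

$$
\sum_Sp_S\,g(A_S)\le Q(A)\le\kappa\sum_Sp_S\,g(A_S).\tag{3}
$$

We use four known facts.

- **(F1)** A bounded gradient trajectory of a real analytic function converges to a critical point [16].
- **(F2)** A local minimum of a real analytic function is Lyapunov stable under its gradient flow [17].
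- **(F3)** The initial points that converge to critical points with a negative Hessian eigenvalue form a null set. This is the theorem of Ref. [18], applied to the time-one map of the flow.
- **(F4)** A polynomial has finitely many critical values [19].

Our trajectories are bounded, because $L$ controls $\|R_{ii}\|$ for every block in use and the other blocks do not move. In a standard problem, we rotate the coordinates of each block so that $B_i=\sqrt{\mu_i}\,[I_M,0]$.

### 3.1 Task 1 learning

We first treat learning from small weights. This covers both the first task and joint training. The proof combines early alignment, as in Ref. [20], with the entropy function used for squared parametrizations [21].

**Proposition 1.** *Consider a standard problem with $K\ge M$. For almost every $\Omega\in\mathbb R^{K\times N}$, the flow from $\sigma\Omega$ converges to zero loss for all sufficiently small $\sigma>0$.*

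*Proof.* Disconnected families of supports evolve independently, so we may assume that there is one family. The flow is

$$
\dot J=J\mathcal A-\nabla Q(J^TJ),\qquad
\mathcal A=4\sum_Sp_S\big(2B_S^TB_S+\|B_S\|^2I_S\big).
$$

On the first $M$ coordinates of the blocks, $\mathcal A=\mathcal A_0\otimes I_M$, where $\mathcal A_0$ is nonnegative and irreducible. On the other coordinates of block $i$, $\mathcal A$ is a scalar smaller than $(\mathcal A_0)_{ii}$.

Let $\nu$ and $\pi>0$ be the Perron eigenvalue and eigenvector of $\mathcal A_0$. The projection $\Omega'$ of $\Omega$ on the top eigenspace has blocks $\pi_i[\Xi,0]$. For almost every $\Omega$, the $K\times M$ matrix $\Xi$ has rank $M$. Let $\Xi=U_1\Sigma U_2^T$ be its thin singular value decomposition.

The subspace $J_i=[U_1\operatorname{diag}(y_{i1},\dots,y_{iM})U_2^T,0]$ is invariant, and $\Omega'$ lies in its positive orthant. Put $A_{ia}=y_{ia}^2$. On this orthant,

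$$
g(R_S)=2\sum_a\Big[\Big(\sum_iA_{ia}\Big)^2-2\Big(\sum_i\sqrt{\mu_iA_{ia}}\Big)^2\Big]+\Big(\sum_{i,a}(A_{ia}-\mu_i)\Big)^2+\text{const},
$$

where $i$ runs over the blocks of $S$. Geometric means are concave, so $L$ is convex in $A$. It vanishes at $A_{ia}=\mu_i$. Since $\dot A_{ia}=-4A_{ia}\,\partial L/\partial A_{ia}$, the nonnegative function

$$
\Psi=\sum_{i,a}\big(A_{ia}-\mu_i-\mu_i\log(A_{ia}/\mu_i)\big)
$$

satisfies $\dot\Psi\le-4L$. The flow therefore stays in the positive orthant, and $L(\tau)\le\Psi(0)/(4\tau)$.

Let $J$ and $J'$ be the flows from $\sigma\Omega$ and $\sigma\Omega'$. Both have norm at most $\sigma e^{\nu\tau}\|\Omega\|$, because $\langle J,\nabla Q(J^TJ)\rangle\ge0$. Fix a small $h>0$, and define $\tau_\sigma$ by $\sigma e^{\nu\tau_\sigma}=h$. Duhamel's formula gives $J'(\tau_\sigma)=h\Omega'+O(h^3)$. Thus $J'(\tau_\sigma)$ lies in a compact subset of the positive orthant that does not depend on $\sigma$.

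Put $\Delta(\tau)=\|J-J'\|/(\sigma e^{\nu\tau})$, and let $\nu'>0$ be the spectral gap of $\mathcal A$. Duhamel's formula also gives

$$
\Delta(\tau)\le\|\Omega\|e^{-\nu'\tau}+C\int_0^\tau\sigma^2e^{2\nu s}\Delta(s)\,ds .
$$

By Gronwall's inequality, $\Delta(\tau_\sigma)\to0$ as $\sigma\to0$. After a further time independent of $\sigma$, the loss of $J'$ is below half the smallest positive critical value; see (F4). By continuity, the loss of $J$ is below that critical value when $\sigma$ is small. The claim follows from (F1). ∎

### 3.2 Later tasks with a wide student

A later task starts from trained weights, so we must examine all critical points.

**Proposition 2.** *If $K\ge150\,\kappa\chi M/\sqrt\rho$, every critical point with $L>0$ has a negative Hessian eigenvalue.*

We average the Hessian over a random direction, following Refs. [14, 15]. For orthonormal blocks, our direction reduces to that of Ref. [14]. The new difficulty is that the weights of a small block can be very large. We handle such blocks separately.

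*Proof.* Put

$$
\Lambda=\frac{\chi M}{\sqrt\rho},\qquad a_i=\max\big(\|R_{ii}\|_*,\sqrt M\|R_{ii}\|\big).
$$

Call block $i$ *inflated* if $a_i>\Lambda\mu_i$, and *regular* otherwise. Let $\Pi$ be the projection on the inflated blocks.

**Step 1: estimates on one support.** Fix $S$ and write $\ell=g(R_S)$. Let $\mu$ and $\mu'$ be the sums of $\mu_i$ over all its blocks and over its inflated blocks, respectively. Sums over blocks below are restricted to $S$.

The matrix $R_S$ has at most $M$ negative eigenvalues. Therefore

$$
\sum_i\|R_{ii}\|_*\le\|R_S\|_*\le|\operatorname{tr}R_S|+2\sqrt M\|R_S\|\le\sqrt{3M\ell}.\tag{4}
$$

Since $\|R_S\|^2\le\ell/2$, we also have $\sum_ia_i^2\le4M\ell$. The regular blocks satisfy

$$
\|J_i\|^2\le2\Lambda\mu_i,\qquad
\sum_{i\text{ regular}}\frac{\|R_{ii}\|^2}{\mu_i}\le\frac{\Lambda}{\sqrt M}\sum_i\|R_{ii}\|\le\Lambda\sqrt{3\ell}.\tag{5}
$$

For the inflated blocks, $\mu_i\ge\rho\mu$ gives

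$$
\mu\mu'\le\frac1\rho\sum_{i\text{ inflated}}\mu_i^2\le\frac{4\ell}{\chi^2M}.\tag{6}
$$

If $S$ contains an inflated block, then $\mu\le2\sqrt{M\ell}/(\rho\Lambda)$. Together with (4) and (6), this yields

$$
\|B_S\|^2\|J_S\Pi\|^2\le\chi M\mu\big(\|R_S\|_*+\chi M\mu'\big)\le8\Lambda\ell .\tag{7}
$$

If $S$ contains none, the left side of (7) is zero.

**Step 2: the direction.** Write $\operatorname{sym}A=A+A^T$. Then

$$
g(\operatorname{sym}A)\le8\|A\|^2+4(\operatorname{tr}A)^2.\tag{8}
$$

The coefficient of $s^2$ in $L(J+sV)$ is

$$
\mathcal H(V)=Q(\operatorname{sym}(J^TV))+2Q(R,V^TV).
$$

Write $A\equiv A'$ if $A-A'=\operatorname{sym}(J^TU)$ for some $U$. At a critical point, this implies $Q(R,A)=Q(R,A')$. In particular, $G\equiv0$ and $B^TB\equiv-R$.

Let $\Gamma\in\mathbb R^{K\times M}$ have independent standard Gaussian entries, and let $B_i^+=B_i^T(B_iB_i^T)^{-1}$. Define a block-diagonal matrix $D$ by $D_i=B_i^+\Gamma^TJ_i$ on regular blocks and $D_i=0$ on inflated blocks. We take

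$$
V=\Gamma B-JD .
$$

With $P=\Gamma^TJ\Pi$, we have $\Gamma^TJ=BD+P$ and $PD=0$. Hence

$$
\operatorname{sym}(J^TV)=\operatorname{sym}(B^TP-RD).\tag{9}
$$

Moreover, $-\operatorname{sym}(B^T\Gamma^TJD)=-\operatorname{sym}(B^TBD^2)\equiv\operatorname{sym}(RD^2)$, and $(BD)^TBD\equiv P^TP$. It follows that

$$
V^TV\equiv B^T\Gamma^T\Gamma B+\operatorname{sym}(RD^2)+D^TRD+P^TP.\tag{10}
$$

The first term has expectation $KB^TB\equiv-KR$. We show that no other term grows with $K$.

**Step 3: the terms in (9).** We use $\mathbb E\|A\Gamma^TA'\|^2=\|A\|^2\|A'\|^2$. By (5),

$$
\mathbb E\|(RD)_S\|^2\le2\Lambda\|R_S\|^2\le\Lambda\ell .
$$

Let $H$ be the $|S|\times M$ matrix with blocks $R_{ii}B_i^+$ for regular $i$ and zero blocks otherwise. Then $\operatorname{tr}(RD)_S=\langle\Gamma,J_SH\rangle$, and $\|H\|^2\le\Lambda\sqrt{3\ell}$ by (5). Using (4),

$$
\begin{aligned}
\mathbb E\big(\operatorname{tr}(RD)_S\big)^2
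&=\operatorname{tr}(H^TR_SH)+\|B_SH\|^2\\
&\le\|R_S\|\|H\|^2+\chi\Big(\sum_i\|R_{ii}\|\Big)^2\le5\Lambda\ell .
\end{aligned}
$$

For $(B^TP)_S$, both the mean squared norm and the mean squared trace are at most $8\Lambda\ell$, by (7). Thus (8) gives

$$
\mathbb E\,g\big(\operatorname{sym}(J^TV)_S\big)\le2(28+96)\Lambda\ell=248\Lambda\ell.\tag{11}
$$

**Step 4: the last three terms in (10).** We use $\mathbb E[\Gamma^TA\Gamma^T]=A^T$ and $\mathbb E[\Gamma A\Gamma^T]=(\operatorname{tr}A)I_K$.

First, let $F_1=\operatorname{sym}(R\,\mathbb ED^2)$. On a regular block, $\mathbb ED_i^2=B_i^+B_i^{+T}G_{ii}$ has operator norm at most $2\Lambda$. Also,

$$
\big|\operatorname{tr}(R\,\mathbb ED^2)_S\big|
=\Big|\|H\|^2+\sum_{i\text{ regular}}\operatorname{tr}(R_{ii}B_i^+B_i)\Big|\le2\Lambda\sqrt{3\ell}.
$$

By (8), $g((F_1)_S)\le64\Lambda^2\ell$.

Second, $\mathbb E(D^TRD)_{ij}=t_{ij}G_{ij}$. Here $t_{ij}=0$ if either block is inflated, and otherwise

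$$
t_{ij}=\operatorname{tr}(B_i^{+T}R_{ij}B_j^+)=\langle J_iB_i^+,J_jB_j^+\rangle-M .
$$

These expressions give

$$
|t_{ij}|\le\frac{\sqrt M\|R_{ij}\|}{\sqrt{\mu_i\mu_j}},\qquad |t_{ij}|\le3\Lambda,\qquad|t_{ii}|\le\Lambda .
$$

The matrix with blocks $(t_{ii}+t_{jj})G_{ij}$ is $\equiv0$. Hence $\mathbb ED^TRD\equiv F_2$, where

$$
(F_2)_{ij}=\big(t_{ij}-\tfrac12t_{ii}-\tfrac12t_{jj}\big)(R_{ij}+B_i^TB_j).
$$

The part of $(F_2)_S$ containing $R_{ij}$ has norm at most $4\Lambda\|R_S\|$. For the rest, use $\|B_i^TB_j\|^2\le\chi^2M\mu_i\mu_j$. The coefficient $t_{ij}$ contributes a norm of at most $\chi M\|R_S\|$. The two diagonal coefficients together contribute at most

$$
\chi M\Big(\sum_i\frac{\mu}{\mu_i}\|R_{ii}\|^2\Big)^{1/2}\le\Lambda\|R_S\| .
$$

The diagonal blocks of $F_2$ vanish, so $g((F_2)_S)\le36\Lambda^2\ell$.

Third, $\mathbb EP^TP=M\Pi G\Pi\equiv F_3$, where $F_3=-\frac M2\operatorname{sym}(\Pi G(I-\Pi))$. Its diagonal blocks also vanish. By (6),

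$$
\|(\Pi G(I-\Pi))_S\|\le\|R_S\|+\chi\sqrt{M\mu\mu'}\le3\sqrt\ell ,
$$

so $g((F_3)_S)\le9\Lambda^2\ell$.

**Step 5: summation.** Put $F=F_1+F_2+F_3$. We have shown that $\mathbb EV^TV\equiv-KR+F$ and that $g(F_S)\le(17\Lambda)^2g(R_S)$ for every $S$. By (3), (11), and the Cauchy–Schwarz inequality for $Q$,

$$
\mathbb E\,\mathcal H(V)\le\big(248\kappa\Lambda+34\sqrt\kappa\,\Lambda-2K\big)L .
$$

The right side is negative when $L>0$ and $K\ge150\kappa\Lambda$. ∎

### 3.3 Task 2 learning with a narrower student

We now construct two tasks that trap a student whose width is of the same order.

**Proposition 3.** *There are absolute constants $c_0>0$ and $d_0$ with the following property. For every $M\ge1$ and every even $d\ge d_0$, there is a standard two-task problem with $\rho\ge c_0/d^2$, in which the components of task 1 are the individual blocks. For $K=dM$, there are weights $J^0$ and $J^*$ such that:*

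1. *$\epsilon_1(J^0)=0$;*
2. *the gradient flow of $\epsilon_1+\epsilon_2$ from $J^0$ converges to $J^*$;*
3. *$J^*$ is a local minimum of $\epsilon_1+\epsilon_2$;*
4. *on some component of task 1, the output of $J^*$ is at least $2d$ times that of the teacher.*

The construction has three types of blocks. Blocks $x$ carry conflicting orientations of the hidden units. Blocks $y$ pull these orientations together. Small blocks $z$ become inflated and prevent them from aligning.

*Proof.* Put $m=20001$, $d_0=12m^2+1$, and $\lambda=1/\sqrt{md}$.

**Step 1: the tasks.** Divide the $K$ hidden units into $M$ groups of size $d$. We label blocks by $K\times M$ matrices whose $j$th column is supported on the $j$th group. Draw uniform signs $s\in\{\pm1\}^K$, and define three labels as follows. The choices in different groups are independent.

- The matrix $x$ has entries $s_k/\sqrt d$.
- For $y$, choose $d/2$ units uniformly in each group. The entries are $s_k\sqrt{2/d}$ on these units and zero elsewhere.
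- For $z$, choose $m$ units uniformly in each group, and reverse the signs on a uniformly chosen $(m-1)/2$ of them. The entries are the resulting signs divided by $\sqrt m$ on these units, and zero elsewhere.

Each label has orthonormal columns and is uniform over its possible values. Direct calculation gives

$$
\begin{gathered}
y^Tx=I/\sqrt2,\qquad \mathbb E[x|y]=y/\sqrt2,\qquad\mathbb E[y|x]=x/\sqrt2,\\
z^Tx=\lambda I,\qquad \mathbb E[x|z]=\lambda z,\qquad\mathbb E[z|x]=\lambda x .
\end{gathered}\tag{12}
$$

A uniform vector of $m$ signs with sum one has second-moment eigenvalue $1/m$ in the constant direction and $1+1/m$ on its complement. Hence

$$
\mathbb E[xx^T|z]\succeq\lambda^2zz^T+\tfrac1d(I-zz^T).\tag{13}
$$

We use one block for each possible label, with $\mu_x=1$ and with $\mu_y,\mu_z$ chosen below. Task 1 presents single blocks. Task 2 presents the pairs $x\cup y$ and $x\cup z$. Put $\omega=1/(M+2)$. We choose the mixture probabilities and input variances so that $L=\epsilon_1+\epsilon_2$ equals

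$$
L=\mathbb Eg(R_{x\cup y})+\mathbb Eg(R_{x\cup z})+\omega\big[w\,\mathbb Eg(R_{xx})+\mathbb Eg(R_{yy})+\mathbb Eg(R_{zz})\big],
$$

where $w>0$ is also chosen below.

**Step 2: a critical point.** By (12), the three-dimensional subspace

$$
J_x=[\alpha x,0],\qquad J_y=[\beta y,0],\qquad J_z=[\gamma z,0]
$$

is invariant under the flow. On this subspace, define

$$
\begin{gathered}
a=\alpha^2-1,\qquad b=\beta^2-\mu_y,\qquad c=\gamma^2-\mu_z,\\
r_y=\alpha\beta/\sqrt2-\sqrt{\mu_y},\qquad r_z=\lambda\alpha\gamma-\sqrt{\mu_z}.
\end{gathered}
$$

The loss is then

$$
L/M=(4+w)a^2+3b^2+3c^2+M(a+b)^2+M(a+c)^2+4r_y^2+4r_z^2.\tag{14}
$$

Put

$$
\begin{gathered}
f_x=(4+w)a+M(a+b)+M(a+c),\\
f_y=3b+M(a+b),\qquad f_z=3c+M(a+c).
\end{gathered}
$$

Differentiating (14) shows that a point with positive coordinates is critical if

$$
r_z=f_z=0,\qquad r_y=-\frac{\beta f_y}{\sqrt2\,\alpha},\qquad\alpha^2f_x=\beta^2f_y=:\delta.\tag{15}
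$$

We prescribe this point and solve for the parameters of the problem. Set

$$
\theta=\frac{10^{-4}}d,\qquad a=-\theta,\qquad b=\Big(1+\frac8M\Big)\theta,\qquad c=\frac{M\theta}{M+3}.
$$

Then $M(a+b)=8\theta$, $M(a+c)=-3c$, and $0<f_y\le35\theta$. With $\alpha^2=1-\theta$ and $\zeta=(\alpha^2+f_y)^2/(2\alpha^2)\in(0.49,0.51)$, take

$$
\begin{gathered}
\beta^2=\frac b{1-\zeta},\qquad\mu_y=\zeta\beta^2,\qquad
\gamma^2=\frac c{1-\alpha^2\lambda^2},\qquad\mu_z=\alpha^2\lambda^2\gamma^2,\\
\delta=\beta^2f_y,\qquad w=4-\frac{3c}\theta-\frac{\delta}{\alpha^2\theta}.
\end{gathered}
$$

These values satisfy (15), and

$$
0<\delta\le700\theta^2,\qquad\gamma^2>c\ge\theta/4,\qquad0<w<4.\tag{16}
$$

Call this point $J^*$. The numbers $\mu_y$ and $\mu_z$ are rational, so the block sizes can be exactly proportional to $\mu_x,\mu_y,\mu_z$ and arbitrarily large. Since $\mu_z<\mu_y\le10\theta$,

$$
\rho=\frac{\mu_z}{1+\mu_z}\ge\frac{\theta}{5md}=:\frac{c_0}{d^2}.
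$$

On a block $z$, the ratio of the student's output to the teacher's is $\gamma^2/\mu_z\ge md$. This proves claim 4.

**Step 3: convergence.** Let $J^0$ be the point $(1,\sqrt{\mu_y},\sqrt{\mu_z})$ of the subspace. It fits every single block, which proves claim 1.

On the positive orthant, (14) is strictly convex in $(\alpha^2,\beta^2,\gamma^2)$. It is the sum of a positive definite quadratic form, an affine function, and negative multiples of geometric means. Hence $J^*$ is its only interior critical point.

The flow does not point outward on any face of the orthant. It points strictly inward at $\alpha=0$ unless $\beta=\gamma=0$. It also points strictly inward at $\beta=0$ or $\gamma=0$ when $\alpha>0$. The origin is therefore the only boundary critical point. Finally,

$$
L(J^0)/M\le4\mu_y+4\mu_z<4\le L(0)/M .
$$

By (F1), the flow from $J^0$ converges to $J^*$. This proves claim 2.

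**Step 4: an exact expansion.** From now on, $\alpha,\beta,\gamma$ and the related scalars take their values at $J^*$. Write an arbitrary student as

$$
J_x=[\alpha X(x),X^\perp(x)],\quad J_y=[\beta Y(y),Y^\perp(y)],\quad J_z=[\gamma Z(z),Z^\perp(z)].
$$

By (15),

$$
\begin{aligned}
Q(R^*,G)={}&\delta\,\mathbb E\big(\|X\|^2+\|Y\|^2-2\sqrt2\langle X,Y\rangle\big)\\
&+(8\theta-3c-\omega Mw\theta)\,\mathbb E\|X^\perp\|^2\\
&+(8\theta+\omega Mb)\,\mathbb E\|Y^\perp\|^2-2(1+\omega)c\,\mathbb E\|Z^\perp\|^2 .
\end{aligned}\tag{17}
$$

The coefficients of the $X^\perp$ and $Y^\perp$ terms are positive. Equation (12) shows that $Q(R^*,G^*)=0$, so

$$
L(J)-L(J^*)=Q(G-G^*)+2Q(R^*,G).\tag{18}
$$

Split $X=X_o+X_e$ and $Z=Z_o+Z_e$ into odd and even functions of their labels, and put $\bar X=\mathbb EX$. Expand $X$ in the Fourier monomials of $s$. A monomial survives conditioning on $y$ only if all its variables were selected. This has probability $1/2$ in degree one and at most $1/4$ in higher degrees. Completing the square in $Y$ gives

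$$
\begin{aligned}
\mathbb E\big(\|X\|^2+\|Y\|^2-2\sqrt2\langle X,Y\rangle\big)
&\ge\mathbb E\|X\|^2-2\,\mathbb E\|\mathbb E[X|y]\|^2\\
&\ge\tfrac12\mathbb E\|X_e-\bar X\|^2-\|\bar X\|^2 .
\end{aligned}\tag{19}
$$

In $Q(G-G^*)$, we keep only the following squared entries:

$$
\begin{aligned}
Q(G-G^*)\ge{}&2\gamma^4\,\mathbb E\|Z^TZ-I\|^2+4\alpha^2\gamma^2\,\mathbb E\|Z^TX-\lambda I\|^2\\
&+4(1+\omega)\gamma^2\,\mathbb E\|Z^TZ^\perp\|^2+4\alpha^2\,\mathbb E\|X^TZ^\perp\|^2 .
\end{aligned}
$$

The law of $(x,z)$ is invariant under simultaneous negation. We may therefore bound the first two terms below by their odd parts. Combining this with (17)–(19) yields

$$
L(J)-L(J^*)\ge\Phi+4\,\mathbb E\operatorname{tr}(Z^{\perp T}WZ^\perp),\tag{20}
$$

where

$$
\begin{gathered}
W=(1+\omega)(\gamma^2ZZ^T-cI)+\alpha^2\,\mathbb E[XX^T|z],\\
\Phi=2\gamma^4e_1^2+4\alpha^2\gamma^2e_2^2+\delta e_3^2-2\delta\|\bar X\|^2,
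\end{gathered}
$$

and

$$
e_1^2=\mathbb E\|\operatorname{sym}(Z_o^TZ_e)\|^2,\quad
e_2^2=\mathbb E\|Z_o^TX_e+Z_e^TX_o\|^2,\quad
e_3^2=\mathbb E\|X_e-\bar X\|^2 .
$$

**Step 5: positivity.** At $J^*$, the matrix $W$ is positive definite by (13), because $\gamma^2>c$ and $\alpha^2/d>(1+\omega)c$. It remains so near $J^*$.

The quantity $\Phi$ is a quadratic form in $(X_e,Z_e)$, with coefficients continuous in $(X_o,Z_o)$. It suffices to show that it is positive definite at $X_o=x$, $Z_o=z$. There, (12) gives

$$
\operatorname{sym}\mathbb E[z^TX_e+Z_e^Tx\,|\,z]
=\operatorname{sym}(z^T\bar X)+\operatorname{sym}\big(z^T\mathbb E[X_e-\bar X|z]\big)+\lambda\operatorname{sym}(z^TZ_e).
$$

The columns of $z$ are independent and centered, and $\mathbb Ezz^T=I/d$. Thus

$$
\mathbb E\|\operatorname{sym}(z^T\bar X)\|^2\ge\tfrac2d\|\bar X\|^2 .
$$

The function $X_e-\bar X$ has Fourier degrees at least two. Any two units are both selected for $z$ with probability at most $(m/d)^2$. Conditioning first on the selected units, their signs, and the reversals gives

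$$
\mathbb E\|\mathbb E[X_e-\bar X|z]\|^2\le(m/d)^2e_3^2 .
$$

By the triangle inequality,

$$
\sqrt{2/d}\,\|\bar X\|\le\lambda e_1+2e_2+\frac{2m}d\,e_3.\tag{21}
$$

Squaring (21) and substituting in $\Phi$, we obtain

$$
\Phi\ge\Big(2\gamma^4-\frac{3\delta}m\Big)e_1^2+\big(4\alpha^2\gamma^2-12d\delta\big)e_2^2+\delta\Big(1-\frac{12m^2}d\Big)e_3^2 .
$$

All three coefficients are positive, by (16) and the choices of $m$, $\theta$, and $d_0$. If $\Phi=0$, then $e_1=e_2=e_3=0$, and (21) gives $X_e=0$. It follows that $\mathbb E\|Z_e^Tx\|^2=0$, and (13) gives $Z_e=0$. Hence $\Phi$ is positive definite, and (20) proves claim 3. ∎

## 4. Results

### 4.1 Overshoot

For a sufficiently wide student, any rise in the error of an old task is temporary.

**Theorem 1.** *Assume (1) and (2), and let $K\ge150\,\kappa\chi M/\sqrt\rho$. Take any number of tasks in any order, any positive replay rates, and any $\sigma>0$. With probability one, the errors of all tasks seen so far converge to zero during the learning of each task.*

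*Proof.* Given the past, the weights at the start of a task have a density. By (F1) and (F3), the flow almost surely converges to a critical point with no negative Hessian eigenvalue. By Proposition 2, its loss is zero. ∎

### 4.2 Forgetting value

A simple example shows how recovery can fail. Take a standard problem with $K=M$ and two blocks with $\mu_i=1$. Task 1 presents one block at a time, and task 2 presents both. Let

$$
L=\tfrac12g(R_{11})+\tfrac12g(R_{22})+p\,g(R),\qquad 0<p<\frac1{16M}.
$$

For small $\sigma$, task 1 ends at $J_i=O_iB_i$, with independent uniformly distributed orthogonal matrices $O_i$. At this point $L\le16Mp<1$. If $J_iB_i^T$ is singular, then $L\ge1$, so the signs of the two determinants cannot change during task 2. A perfect student has equal signs. Thus, with probability tending to at least $1/2$, the student never fits both tasks.

The rotation symmetry of the hidden layer is broken independently on the two blocks, and the choices cannot be reconciled later. This resembles the formation of defects in a quench [22]. The next theorem shows that such conflicts survive far beyond $K=M$.

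**Theorem 2.** *Let $M\ge1$, let $d\ge d_0$ be even, and let $p_0<1$. There is a standard two-task problem with $\rho\ge c_0/d^2$ and equal replay rates that has the following property. For $K=dM$ and all sufficiently small $\sigma$, with probability at least $p_0$:*

1. *task 1 is first learned with zero error;*
2. *after task 2, the error on some component of task 1 is at least $d^2$ times that of a network that always outputs zero.*

*Joint training on the same problem reaches zero error with probability tending to one as $\sigma\to0$.*

*Proof.* Take the problem of Proposition 3. By claim 4, property 2 holds on a closed neighborhood of $J^*$. By claims 2 and 3, (F2), and continuity of the flow, all trajectories from some open neighborhood $\mathcal U$ of $J^0$ have their limits there.

By Proposition 1, task 1 ends at $J_i=O_iB_i$ with probability tending to one, where $O_i^TO_i=I$. The blocks evolve independently, and the law of each is invariant under rotations of the hidden units. Given success, the $O_i$ are therefore independent and uniformly distributed. The point $J^0$ is of this form. Hence, for all small $\sigma$, task 1 succeeds and task 2 starts in $\mathcal U$ with probability at least some fixed $\pi_0>0$.

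Now take $k$ copies of the problem on disjoint coordinates, and let each task be the uniform mixture of its copies. The similarity is unchanged, and the copies evolve independently. Choosing $k$ with $1-(1-\pi_0)^k>p_0$ proves the first assertion. The second follows from Proposition 1. ∎

### 4.3 Critical width

Call a width *sufficient* for $(M,\rho)$ if the following holds for every standard problem with $M$ teacher units and similarity at least $\rho$: all forgetting values vanish with probability tending to one as $\sigma\to0$. Let $K_c(M,\rho)$ be the least integer such that every $K\ge K_c$ is sufficient.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $M\ge1$ and $0<\rho\le1$,*

$$
c\,\frac M{\sqrt\rho}\le K_c(M,\rho)\le\left\lceil150\,\frac M{\sqrt\rho}\right\rceil .
$$

*The corresponding width for reaching zero error by joint training is exactly $M$.*

*Proof.* The upper bound is Theorem 1. A student with $K<M$ cannot fit any block, since $B_i$ has rank $M$. This gives $K_c\ge M$ and, with Proposition 1, the statement on joint training.

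Let $d$ be the largest even integer not exceeding $\sqrt{c_0/\rho}$. If $d\ge d_0$, Theorem 2 gives $K_c>dM\ge\frac12M\sqrt{c_0/\rho}$. Otherwise $\sqrt{c_0/\rho}<d_0+2$, and $K_c\ge M$ gives the bound with $c=\sqrt{c_0}/(d_0+2)$. ∎

## 5. Discussion

### 5.1 Effects of hyperparameters

The guarantee of Theorem 1 does not depend on the replay rates or the input variances. These can affect the height and duration of the overshoot, but they do not affect its end point. Our results concern the limit of gradient flow with full replay. They give no bound on the recovery time, and they do not cover finite learning rates or training without replay.

### 5.2 Overparametrization

Overparametrization changes the forgetting value qualitatively, a possibility raised in Ref. [2]. Input space similarity also takes on a second role. In the linear model, a small overlap protects the student from conflicting teachers. For a two-layer student with one teacher, a small nonzero overlap increases the width needed to guarantee recovery.

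The lower bound is a worst-case statement. Its constants are very large, the construction has exponentially many blocks, and a high probability requires many copies. Typical task sequences may need far fewer units. Theorem 3 shows that a better guarantee must use more information than $M$ and $\rho$.

### 5.3 Non-Gaussian inputs

Theorem 1 uses only the fourth-moment condition (1). Suppose, for example, that the coordinates in a support are independent and centered, with unit variance and kurtosis $k>1$. Then

$$
\mathbb E(\xi^TA\xi)^2=g(A)+(k-3)\sum_jA_{jj}^2 ,
$$

so (1) holds with $\kappa=\max\{(k-1)/2,\,2/(k-1)\}$. The sufficient width changes only by this factor. The quadratic activation, in contrast, is essential to our proofs, and the critical width for other activations remains open.

## 6. Conclusions

We analyzed recovery from catastrophic forgetting in two-layer quadratic networks trained with full replay. A student width of order $M/\sqrt\rho$ guarantees that all forgetting is temporary, for any number of tasks. This order cannot be improved, even for two tasks with the same teacher. Joint training needs only $M$ units, so the worst-case cost of learning in sequence is a factor of order $\rho^{-1/2}$ in width.

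## References

1. M. McCloskey and N. J. Cohen, Psychol. Learn. Motiv. **24**, 109 (1989).
2. H. Asanuma, S. Takagi, Y. Nagano, Y. Yoshida, Y. Igarashi, and M. Okada, J. Phys. Soc. Jpn. **90**, 104001 (2021); arXiv:2105.07385.
3. M. De Lange, G. M. van de Ven, and T. Tuytelaars, Proc. ICLR (2023).
4. V. Palit, F. Draye, N. Zucchet, Z. Jin, and B. Schölkopf, arXiv:2610.08718.
5. T. Hess, T. Tuytelaars, and G. M. van de Ven, arXiv:2311.04898.
6. I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry, Proc. COLT (2022); arXiv:2205.09588.
7. D. Goldfarb, I. Evron, N. Weinberger, D. Soudry, and P. Hand, Proc. ICLR (2024); arXiv:2401.12617.
8. S. Lee, S. Goldt, and A. Saxe, Proc. ICML (2021).
9. H. Taheri, A. Ghosh, and A. Mazumdar, arXiv:2510.05573.
10. S. S. Du and J. D. Lee, Proc. ICML (2018).
11. R. Ge, J. D. Lee, and T. Ma, Proc. NeurIPS (2016).
12. R. Y. Zhang, arXiv:2207.01789.
13. B. Yalçın, H. Zhang, J. Lavaei, and S. Sojoudi, Proc. AISTATS (2022).
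14. A. D. McRae and N. Boumal, SIAM J. Optim. **34**, 1427 (2024).
15. J. Markdahl, J. Thunberg, and J. Gonçalves, Automatica **113**, 108736 (2020).
16. S. Łojasiewicz, in *Seminari di Geometria 1982–1983* (Università di Bologna, 1984), p. 115.
17. P.-A. Absil and K. Kurdyka, Syst. Control Lett. **55**, 573 (2006).
18. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, Math. Program. **176**, 311 (2019).
19. J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry* (Springer, 1998).
20. Z. Li, Y. Luo, and K. Lyu, Proc. ICLR (2021).
21. B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, and N. Srebro, Proc. COLT (2020).
22. T. W. B. Kibble, J. Phys. A **9**, 1387 (1976).
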